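# Learning from Streaming Data when Users Choose: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Su and Dean (2024) studied markets in which each arriving user picks one of several services, and only that service takes a gradient step. Their main theorem says that, almost surely, the overall user loss converges and the models approach its stationary points. We give a short, self-contained proof. It applies one quadratic upper bound in two directions. Forward in time, the bound gives descent. Backward in time, it shows that a large gradient cannot disappear quickly. The argument needs neither continuity of the gradient nor bounded iterates, and its only probabilistic limit theorem is the convergence of nonnegative supermartingales.

## 1 Introduction

A service that learns from its customers sees only the people who chose it. Each update changes who will choose it next, and so changes the data of its competitors too. Su and Dean (2024) modelled this feedback by Multi-learner Streaming Gradient Descent (MSGD). Their Theorem 5.2 asserts almost sure convergence to the stationary points of the overall loss $f$.

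MSGD is stochastic gradient descent (SGD) on $f$, but the standard theorems for smooth objectives do not apply. The loss $f$ contains a minimum over services, so its gradient can jump where two models meet. Both existing proofs therefore study how the partition of users moves with the models. They then follow the random trajectory, either with concentration bounds and stopping times or with a limiting differential equation.

Neither step is needed. We fix a time at which the gradient is large, and compare the expected descent since that time with the mean square displacement. A telescoping estimate controls their ratio and forces a fixed amount of expected future descent. Since the expected future descent tends to zero, so does the gradient.

This paper makes three contributions. (1) It proves the theorem from three short lemmas. The Lipschitz estimate for subpopulation sizes, the Azuma–Hoeffding inequality, the conditional Borel–Cantelli lemma, the stopping times and the case analysis of the original proof all disappear. (2) It obtains convergence of the gradient without convexity, compactness or bounded support. (3) It justifies the passage from small gradient to small distance, which the original proof bases on an unproved compactness claim. This deterministic point is treated in Appendix A.

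## 2 Related Work

Three lines of work bear on the proof.

First, *convergence under user choice*. The proof of Su and Dean (2024) adapts the analysis of online $k$-means by So et al. (2022). The idea of bounding $f$ by freezing the users' choices comes from these papers, as does the gradient formula. We reprove both in Section 4. Narang et al. (2026, Section 4.2) give a second proof, for a variant of the model. They invoke stochastic approximation theory (Borkar, 2008) to reach an internally chain transitive set of the gradient flow, and then use a Lyapunov argument. They also assume that the iterates are almost surely bounded, which the original theorem does not.

Second, *almost sure convergence of SGD*. Our treatment of the loss values is the classical argument of Robbins and Siegmund (1971). The plan of charging a fixed amount of descent to each large gradient appears in Bertsekas and Tsitsiklis (2000). Orabona (2020) shortened their analysis; see also Liu and Yuan (2022). These results on the gradient require it to be Lipschitz. The nonsmooth theory of Davis et al. (2020) assumes bounded iterates and yields Clarke critical limit points.

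Third, *monotone quantities along flows*. Speed decreases along the gradient flow of a convex function (Brézis, 1973), so it increases for a concave one. Lemma 5.4 is a noisy, discrete counterpart of this fact. Its use of a nearly monotone ratio is in the spirit of logarithmic convexity arguments (Agmon and Nirenberg, 1967). We know of no earlier version of the lemma.

## 3 Problem Setting

**Notation.** User data $x$ have distribution $\mathcal P$ on $\mathcal X\subseteq\mathbb R^d$. The $k$ services hold models $\Theta=(\theta_1,\dots,\theta_k)$ with $\theta_i\in\mathbb R^m$. Norms are Euclidean. The loss $\ell(x,\theta)$ is integrable in $x$, and $\nabla\ell$ is its gradient in $\theta$. Assumptions are numbered as in Su and Dean (2024).

### 3.1 User-Service Interaction Dynamics

A user $\xi$ consists of a data point $x\sim\mathcal P$, a coin and a uniform index in $\{1,\dots,k\}$, all independent. With probability $\zeta\in[0,1]$, the coin tells the user to take the uniform index. Otherwise the user is *rational* and takes an index minimizing $\ell(x,\theta_j)$, with ties broken by a fixed rule. We write $i(\xi,\Theta)$ for the choice.

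### 3.2 Learning Objective

The user experiences the loss $\psi(\xi,\Theta)=\ell(x,\theta_{i(\xi,\Theta)})$. The overall loss is

$$
f(\Theta)=\mathbb E\,\psi(\xi,\Theta)=(1-\zeta)\,\mathbb E\min_j\ell(x,\theta_j)+\frac{\zeta}{k}\sum_{j=1}^k\mathbb E\,\ell(x,\theta_j).
$$

The *stationary set* $\mathcal S$ consists of the points where $f$ is differentiable and $\nabla f=0$.

**Assumption 1.** At every time, the $k$ models are pairwise distinct.

## 4 Multi-learner Streaming Gradient Descent

Let $G(\xi,\Theta)\in(\mathbb R^m)^k$ equal $\nabla\ell(x,\theta_i)$ in block $i=i(\xi,\Theta)$ and zero in the other blocks. Put $g(\Theta)=\mathbb E\,G(\xi,\Theta)$. Given a starting point $\Theta^0$, deterministic step sizes $\eta_t\ge0$ and independent users $\xi^1,\xi^2,\dots$, MSGD is the recursion

$$
\Theta^{t+1}=\Theta^t-\eta_t\,G(\xi^{t+1},\Theta^t). \tag{1}
$$

Our $\eta_t$ is Su and Dean's $\eta^{t+1}$.

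### 4.1 Properties of Learning Objective

**Assumption 2.** There are $L,\beta>0$ such that every $\ell(x,\cdot)$ is nonnegative, convex and $L$-Lipschitz, and has a $\beta$-Lipschitz gradient.

In particular, $\|G\|\le L$. Each $\psi(\xi,\cdot)$ is either a single loss or a minimum of losses, so it is $L$-Lipschitz, and hence so is $f$.

**Lemma 4.1 (Quadratic upper bound).** *Under Assumption 2, for all $\Theta$ and $\Theta'$,*

$$
f(\Theta')\le f(\Theta)+\langle g(\Theta),\Theta'-\Theta\rangle+\tfrac\beta2\|\Theta'-\Theta\|^2. \tag{2}
$$

*Proof.* Let $i=i(\xi,\Theta)$. At $\Theta'$, a rational user does at least as well as by staying with $i$, and any other user does stay with $i$. By smoothness of $\ell(x,\cdot)$,

$$
\psi(\xi,\Theta')\le\ell(x,\theta_i')\le\psi(\xi,\Theta)+\langle G(\xi,\Theta),\Theta'-\Theta\rangle+\tfrac\beta2\|\Theta'-\Theta\|^2 .
$$

Take expectations. ∎

### 4.2 Gradient of Learning Objective

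**Lemma 4.2.** *Under Assumption 2, suppose that $\ell(x,\theta_1),\dots,\ell(x,\theta_k)$ are almost surely distinct. Then $f$ is differentiable at $\Theta$ and $\nabla f(\Theta)=g(\Theta)$.*

*Proof.* For almost every $\xi$, the choice $i(\xi,\cdot)$ is constant near $\Theta$. Hence

$$
\frac{\psi(\xi,\Theta+h)-\psi(\xi,\Theta)-\langle G(\xi,\Theta),h\rangle}{\|h\|}\to0\qquad\text{as }h\to0 .
$$

The quotient is bounded by $2L$ in absolute value, so dominated convergence applies. ∎

## 5 Asymptotic Convergence Analysis

Let $\mathbb E_t$ denote expectation conditional on $\xi^1,\dots,\xi^t$, and write $g^t=g(\Theta^t)$. Then $\mathbb E_t\,G(\xi^{t+1},\Theta^t)=g^t$. The remaining hypotheses are as follows.

**Assumption 3.** $\sum_t\eta_t^2<\infty$.

**Assumption 4.** $\mathcal S$ is compact.

**Assumption 5.** $\mathcal P$ has a continuous density with bounded support.

**Assumption 6.** For each pair $\theta\ne\theta'$ and all sufficiently small $\delta>0$, the set $\{x\in\mathcal X:|\ell(x,\theta)-\ell(x,\theta')|<\delta\}$ has volume at most $\delta$.

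**Theorem 5.1 (Convergence of MSGD; Su and Dean, 2024, Theorem 5.2).** *Under Assumptions 1–3, $f(\Theta^t)$ converges almost surely to a real random variable. If also Assumptions 4–6 hold and $\eta_t=\eta_c/(t+1)$ with $\eta_c>0$, then almost surely the iterates converge to $\mathcal S$ in each of these senses:*

*(a) $\nabla f(\Theta^t)\to0$;*

*(b) every limit point at which $f$ is differentiable, in particular every limit point with distinct models, lies in $\mathcal S$;*

*(c) $\operatorname{dist}(\Theta^t,\mathcal S)\to0$, unless $\mathcal S$ is empty.*

Statement (a) is where Su and Dean's proof ends, (b) is the notion defined by So et al. (2022), and (c) is the usual meaning of convergence to a set.

**Example 5.2.** Take $d=m=1$. Let $\ell(x,\theta)=\log(1+e^{\theta})$ for $x<0$ and $\ell(x,\theta)=\log(1+e^{-\theta})$ for $x\ge0$. Assumptions 2 and 6 hold. If $k=2$, $\zeta=0$ and both signs of $x$ have positive probability, then $\partial f/\partial\theta_1$ jumps from positive to negative as $\theta_1$ crosses $\theta_2$. So $\nabla f$ need not be uniformly continuous, even on tuples of distinct models.

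**Remark 5.3.** With $k=1$, the same loss explains the wording of the theorem. If only one sign of $x$ occurs, all the assumptions hold and $\mathcal S$ is empty, so the exception in (c) is necessary. If both signs occur, $\mathcal S$ is a single point and every step moves the iterate. Thus Definition 5.1 of Su and Dean, which literally asks that the iterates eventually stay *in* the set, has to be read asymptotically, as it is in their proof.

We treat the loss values first and the iterates second. Both parts use the fact that a nonnegative supermartingale converges almost surely to a finite limit (Durrett, 2019).

### 5.1 Convergence of $f(\Theta)$

Substituting (1) into (2) gives

$$
\mathbb E_tf(\Theta^{t+1})\le f(\Theta^t)-\eta_t\|g^t\|^2+\tfrac{\beta L^2}{2}\eta_t^2 . \tag{3}
$$

Therefore $f(\Theta^t)+\frac{\beta L^2}{2}\sum_{s\ge t}\eta_s^2$ is a nonnegative supermartingale. Its second term tends to zero, which proves the first assertion of Theorem 5.1.

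Summing (3) and using $f\ge0$ also gives $\mathbb E\sum_t\eta_t\|g^t\|^2<\infty$. Define the *expected future descent*

$$
Z_\tau=\mathbb E_\tau\sum_{t\ge\tau}\eta_t\|g^t\|^2 .
$$

Since $\mathbb E_\tau Z_{\tau+1}=Z_\tau-\eta_\tau\|g^\tau\|^2$, this is another nonnegative supermartingale. Its mean is the tail of a convergent series, so Fatou's lemma identifies its limit:

$$
Z_\tau\to0\quad\text{almost surely.} \tag{4}
$$

### 5.2 Convergence of Iterates $\Theta$

**Lemma 5.4 (A large gradient forces descent).** *Under Assumption 2, let the steps be positive and nonincreasing, with $\sum_t\eta_t=\infty$. For each $\epsilon>0$ there is a constant $c>0$ such that, almost surely, for every $\tau$,*

$$
\|g^\tau\|\ge\epsilon\quad\Longrightarrow\quad Z_\tau\ge c .
$$

*Proof.* Fix $\tau$. For $t\ge\tau$, define

$$
\begin{aligned}
\gamma_t&=\mathbb E_\tau\|g^t\|^2, &\qquad p_t&=\mathbb E_\tau\langle g^t,\Theta^\tau-\Theta^t\rangle,\\
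A_t&=\sum_{s=\tau}^{t-1}\eta_s\gamma_s, & V_t&=\mathbb E_\tau\|\Theta^t-\Theta^\tau\|^2+L^2\sum_{s=\tau}^{t-1}\eta_s^2 .
\end{aligned}
$$

Here $A_t$ measures descent and increases to $Z_\tau$, while $V_t$ measures displacement. We will bound the ratio $Q_t=V_t/A_t^2$.

Work on the event $\|g^\tau\|\ge\epsilon$, and let $t>\tau$. Put $\kappa=L^2\eta_\tau$ and $K=L^2/\epsilon^2$. Since $A_t\ge\eta_\tau\epsilon^2$ and $V_{\tau+1}\le2L^2\eta_\tau^2$, we have

$$
\kappa/A_t\le K\qquad\text{and}\qquad Q_{\tau+1}\le2L^2/\epsilon^4 .
$$

*Step 1: apply the upper bound backward.* Sum (3) from $\tau$ to $t-1$, and then use (2) with $\Theta=\Theta^t$ and $\Theta'=\Theta^\tau$:

$$
A_t\le\mathbb E_\tau\big[f(\Theta^\tau)-f(\Theta^t)\big]+\tfrac{\beta L^2}2\sum_{s=\tau}^{t-1}\eta_s^2\le p_t+\tfrac\beta2V_t .
$$

By Cauchy–Schwarz, $2p_t\le2\sqrt{\gamma_tV_t}\le A_t+\gamma_tV_t/A_t$. Setting $W_t=(\gamma_t/A_t+\beta)V_t$, we obtain $2A_t\le2p_t+\beta V_t\le A_t+W_t$. Hence

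$$
A_t\le W_t\qquad\text{and}\qquad p_t\le W_t . \tag{5}
$$

*Step 2: telescope.* Expand $\|\Theta^{t+1}-\Theta^\tau\|^2$ using (1), and then apply (5) and $L^2\eta_t\le\kappa$:

$$
V_{t+1}\le V_t+2\eta_tp_t+2L^2\eta_t^2\le V_t+2\eta_t\Big(1+\frac\kappa{A_t}\Big)W_t .
$$

Dividing by $V_t$ gives

$$
\frac{V_{t+1}}{V_t}\le1+\frac{2\eta_t\gamma_t}{A_t}+\frac{2\kappa\,\eta_t\gamma_t}{A_t^2}+2(1+K)\beta\eta_t .
$$

Because $\eta_t\gamma_t=A_{t+1}-A_t$, the first two terms on the right sum to at most $A_{t+1}^2/A_t^2$. Multiplying by $A_t^2/A_{t+1}^2\le1$ therefore yields

$$
\frac{Q_{t+1}}{Q_t}\le1+2\Big(\frac\kappa{A_t}-\frac\kappa{A_{t+1}}\Big)+2(1+K)\beta\eta_t . \tag{6}
$$

Let $H=1+\eta_0$, and choose $T$ with $1\le\sum_{t=\tau+1}^T\eta_t\le H$. Multiply the inequalities (6), using $1+u\le e^u$. For $\tau<t\le T$, this gives

$$
Q_t\le C:=2L^2\epsilon^{-4}\exp\big(2K+2(1+K)\beta H\big).
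$$

*Step 3: conclude.* For these $t$, the first inequality of (5) reads

$$
1\le Q_t(\gamma_t+\beta A_t)\le C(\gamma_t+\beta Z_\tau).
$$

Multiply by $\eta_t$ and sum over $\tau<t\le T$ to get $1\le C(1+\beta H)Z_\tau$. Neither $C$ nor $H$ depends on $\tau$. ∎

*Proof of Theorem 5.1(a)–(c).* Apply Lemma 5.4 with $\epsilon=1,\frac12,\frac13,\dots$. Together with (4), it gives $g^t\to0$ almost surely. By Assumptions 5 and 6, two distinct models tie with probability zero. Lemma 4.2 then shows that $\nabla f=g$ at every tuple of distinct models, and (a) follows from Assumption 1.

Let $\Theta^*$ be a limit point. Put $\Theta=\Theta^t$ in (2) and pass to the limit along a subsequence:

$$
f(\Theta')\le f(\Theta^*)+\tfrac\beta2\|\Theta'-\Theta^*\|^2\qquad\text{for all }\Theta'.
$$

If $f$ is differentiable at $\Theta^*$, this forces $\nabla f(\Theta^*)=0$, which is (b).

Su and Dean use Assumption 4 in the form that $\{\|\nabla f\|\le\epsilon_0\}$ is compact for some $\epsilon_0>0$. In that form (c) is immediate: by (a) the iterates eventually stay in this compact set, and by (b) all their limit points lie in $\mathcal S$. For a general function, that form is stronger than compactness of $\mathcal S$, as $1-e^{-\theta^2}$ shows. Proposition A.1 closes this gap by deducing (c) from (a) under the assumptions exactly as stated. ∎

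## 6 Discussion

The proof that $g^t\to0$ uses only that $f$ is bounded below, that it satisfies (2), and that the updates are bounded and unbiased for $g$. It applies to any such objective and any positive nonincreasing steps with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.

In the main text, Assumptions 5 and 6 serve only to give ties probability zero. This matters because Assumption 6, with its constant equal to one for all pairs of models, turns out to allow only scalar parameters and monotone losses (Appendix A). The main argument does not rely on that restriction. Whenever ties have probability zero, it gives (a) and (b) in every dimension, and it gives (c) if some set $\{\|\nabla f\|\le\epsilon_0\}$ is compact. An example with ties of probability zero is $\ell(x,\theta)=\sqrt{1+\|x-\theta\|^2}$ with any density.

The constant $c$ in Lemma 5.4 is exponentially small in $L^2/\epsilon^2$. We do not know whether a polynomial bound holds.

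## Appendix A: From Small Gradient to Small Distance

This appendix concerns only the function $f$. It is needed only for statement (c), and only if the compactness claim in the original proof is not granted.

**Proposition A.1.** *Let Assumptions 2, 5 and 6 hold, and let $\mathcal S\ne\emptyset$. If $\Theta^t$ is any sequence of tuples of distinct models with $\nabla f(\Theta^t)\to0$, then $\operatorname{dist}(\Theta^t,\mathcal S)\to0$.*

*Proof. Step 1: a covering bound.* Let $\theta(s)\ne\theta'(s)$ for $s\in[-M,M]$, and let $\lambda>0$. Suppose that

$$
\Delta_x(s)=\ell(x,\theta(s))-\ell(x,\theta'(s))
$$

is $\lambda$-Lipschitz in $s$ for every $x$. We claim that the points $x$ for which $\Delta_x$ has a zero lie in a set of volume at most $2\lambda(M+1)$.

For each $s$, Assumption 6 provides $\rho_s\in(0,1)$ such that $\{x:|\Delta_x(s)|<\lambda\rho_s\}$ has volume at most $\lambda\rho_s$. This set contains every $x$ for which $\Delta_x$ has a zero in $(s-\rho_s,s+\rho_s)$. Take a minimal finite subcover of $[-M,M]$ by these intervals. It lies in $[-M-1,M+1]$ and covers no point more than twice. Its radii therefore sum to at most $2(M+1)$, which proves the claim.

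*Step 2: the losses are scalar and monotone.* Suppose $m\ge2$. Use the pairs $\pm r(\cos s,\sin s,0,\dots,0)$ with $M=\pi/2$ and $\lambda=2Lr$. Every $\Delta_x$ has a zero, since $\Delta_x(M)=-\Delta_x(-M)$. Letting $r\to0$ shows that $\mathcal X$ has volume zero, contrary to Assumption 5. Hence $m=1$.

Now use the pairs $(s+r,s-r)$ with $0<r<1$ and $\lambda=2\beta r$. If $\ell(x,\cdot)$ has a minimizer $a$ with $|a|\le M-1$, then $\Delta_x(a-r)\le0\le\Delta_x(a+r)$, so $\Delta_x$ has a zero. Let $r\to0$ and then $M\to\infty$. For almost every $x$, the convex function $\ell(x,\cdot)$ has no minimizer, so its derivative has a constant nonzero sign.

*Step 3: reduction to a convex function.* Put $R_\pm(\theta)=\mathbb E\big[\ell(x,\theta)\mathbf 1\{\pm\nabla\ell(x,0)>0\}\big]$ and

$$
\Phi(\Theta)=(1-\zeta)\big(R_+(\theta_1)+R_-(\theta_k)\big)+\frac\zeta k\sum_{j=1}^k\mathbb E\,\ell(x,\theta_j).
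$$

Then $\Phi(\Theta)=\sum_j\phi_j(\theta_j)$, where each $\phi_j$ is convex and differentiable. By Step 2, $f\le\Phi$, with equality when $\theta_1\le\dots\le\theta_k$. Both $f$ and $\mathcal S$ are invariant under permuting the models. In particular, $\inf f=\inf\Phi$.

A sorted point of $\mathcal S$ minimizes $\Phi-f$, so $\nabla\Phi$ vanishes there. Each $I_j=\{\phi_j'=0\}$ is therefore a nonempty closed interval. Every point of $I=\prod_jI_j$ minimizes $\Phi$. The inequalities $\min\Phi\le f\le\Phi$ then show that $f$ is differentiable at that point with zero gradient. Thus $I\subseteq\mathcal S$.

By symmetry, we may sort each $\Theta^t$. Its entries are distinct, so $f=\Phi$ near it, and hence $\phi_j'(\theta_j^t)\to0$ for each $j$. For every $\delta>0$, the monotone function $\phi_j'$ is bounded away from zero at distance at least $\delta$ from $I_j$. It follows that $\operatorname{dist}(\Theta^t,I)\to0$. ∎
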